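# Approachability in the Stackelberg variant: The number of best responses needed to decide it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated games with rewards in the unit ball of $\mathbb R^k$, in which the decision maker has $m$ actions and moves first at each stage. The adversary may have any finite number of actions, and the game is accessed by asking for her best response to a given action in a given direction. Fix $k\ge2$ and a polyhedral target with an extreme point at the origin, such as $\{0\}$ or the nonnegative orthant. For large $m$ and $\varepsilon\le m^{-4}$, we show that $\Theta(m^{k-1}\log(1/\varepsilon))$ queries are necessary and sufficient for a randomized algorithm to decide approachability to accuracy $\varepsilon$. The lower bound is unconditional, and holds even if each query returns the best responses to all $m$ actions. If instead $k\ge3$, $\varepsilon$ is small, and $m$ is sufficiently large relative to $1/\varepsilon$, the number of queries is $m\,\varepsilon^{-(k-2)/2}$, up to a factor $O(\log(1/\varepsilon))$.

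*JEL classification:* C73; C79

## 1. Introduction

A decision maker ($P_1$) and an adversary ($P_2$) play a repeated game with rewards in $\mathbb R^k$. They have $m$ and $n$ actions, respectively, and $P_1$ wants the average reward to approach a polyhedron $D$, in the sense of Blackwell (1956). Mannor and Tsitsiklis (2009) introduced the Stackelberg variant, in which $P_2$ sees the current action of $P_1$ before she acts. They proved that deciding approachability in this variant is NP-hard. They also gave an algorithm, polynomial for fixed $k$, that generates up to $(mn)^{k+1}$ directions and checks, for each direction, whether $P_2$ has a good enough response to every action. Our aim is to determine how many such checks are really needed.

We count *best-response queries*. A query names an action of $P_1$ and a direction, and returns a reward vector that is best for $P_2$ in that direction. Queries can be easy to answer even when the matrix is too large to write down, for example when $P_2$ chooses a spanning tree of a graph with vector-valued edge weights. Our bounds concern the number of queries. They are not bounds on the running time of algorithms that read the matrix.

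In Section 2, we construct games that require $\Omega(m^{k-1}\log(1/\varepsilon))$ queries at accuracy $\varepsilon\le m^{-4}$, for large $m$ and any fixed target with an extreme point at the origin. No complexity assumption is involved. In Section 3, we match this bound with a randomized algorithm that never errs. Thus, as far as queries are concerned, the dependence on $n$ can be removed, and the exponent of $m$ can be lowered to $k-1$ but no further. The lower bound allows each query to return the responses to all $m$ actions, while the algorithm asks for one response at a time. Hence the more informative query saves only a constant factor.

Section 4 treats low accuracy and $k\ge3$, where the answer becomes $m\,\varepsilon^{-(k-2)/2}$ up to a logarithmic factor. For $k=3,4$, the two results settle the whole range of large $m$ and small $\varepsilon$ up to that factor. For $k\ge5$, an intermediate range remains open.

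Geometrically, the question is whether $m$ convex sets cover a space of dimension $q=k-1$. The uncovered region has $O(m^q)$ components (Katona, 1977; Kovalev, 1988), and a grid of slabs leaves that many isolated points (see Lawrence and Morris, 2009; Keller and Perles, 2025). This does not by itself give a query bound, since slabs can be learned quickly. The holes must be arranged so that each one can be opened or closed without affecting the answers elsewhere.

The closest earlier query bound that we know is due to Bei et al. (2015). They obtain a lower bound of order $m^{\lfloor q/2\rfloor}$ for linear programming when the oracle reveals only the index of a violated constraint. Goldberg and Marmolejo-Cossío (2018) use best-response queries to learn convex partitions and equilibria. Munteanu et al. (2026) give conditional and sidedness-query lower bounds for the related problem of halfspace discrepancy. The techniques that we borrow are credited where they are used.

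## 2. A lower bound on the number of queries

### 2.1. Model and background

The action sets are $\mathcal A=\{1,\dots,m\}$ and $\mathcal B=\{1,\dots,n\}$. At each stage, $P_1$ chooses $a$, then $P_2$ observes $a$ and chooses $b$, and the reward is $M(a,b)\in\mathbb R^k$. Unless stated otherwise, $\|M(a,b)\|\le1$, where $\|\cdot\|$ is the Euclidean norm.

A closed convex set is *approachable* if $P_1$ can make the distance from the average reward to the set tend to zero almost surely, uniformly over the strategies of $P_2$. Otherwise it is *excludable*, meaning that $P_2$ can eventually keep this distance bounded away from zero. The target $D$ is a nonempty polyhedron, and $D^\varepsilon$ is the set of points within distance $\varepsilon$ of $D$. Let

$$h_a(d)=\max_{b}d^\top M(a,b),\qquad h_D(d)=\sup_{x\in D}d^\top x,\qquad \mu=\sup_{\|d\|\le1}\Big(\min_a h_a(d)-h_D(d)\Big).$$

The following criterion is Theorem 3.1 of Mannor and Tsitsiklis (2009). Its derivation from Blackwell's theorem applies to any closed convex set, and in particular to $D^\varepsilon$.

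**Theorem 2.1.** *For every $\varepsilon\ge0$, the set $D^\varepsilon$ is approachable if and only if $\mu\le\varepsilon$.*

A *query* is a pair $(a,d)\in\mathcal A\times\mathbb R^k$. Its answer is the vector $M(a,b)$ for the first $b$ that maximizes $d^\top M(a,b)$. A *full query* specifies only $d$, and receives the answers for all $a$. We consider the following problem.

S-APPROACH($\varepsilon$). Given $m$, $n$, $D$, $\varepsilon$, and query access to $M$, return a true statement from among "$D$ is excludable" and "$D^\varepsilon$ is approachable."

**Definition 2.1.** Consider randomized algorithms that solve S-APPROACH($\varepsilon$) with probability at least $2/3$ on every game in which $P_1$ has $m$ actions. Let $Q(m,\varepsilon)$ be the infimum, over such algorithms, of the worst-case expected number of queries. Let $Q^*(m,\varepsilon)$ be the same quantity for full queries.

Clearly, $Q^*\le Q$. The constants in asymptotic notation depend only on $k$ and $D$.

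We will describe games in affine coordinates. A *piece* is an affine function $\gamma_0+\gamma^\top x$ on $\mathbb R^{k-1}$. An action of $P_1$ is a list of pieces, and its rewards are their coefficient vectors $(\gamma_0,\gamma)$. The *value* of the action at $x$ is its largest piece, namely $h_a(1,x)$. Rows are brought to a common length by repeating their first piece. Rescaling the coordinates of the rewards changes neither the approachability of $\{0\}$ nor the information available through queries, so we normalize at the end.

Given $t_1<\dots<t_N$ and $\eta>0$, the *grid actions* for a scalar coordinate $y$ are the $N+1$ lists

$$\{y-t_1+\eta\},\qquad \{t_i+\eta-y,\ \ y-t_{i+1}+\eta\}\quad(1\le i<N),\qquad \{t_N+\eta-y\}.$$

If all their values are positive, then $|y-t_i|<\eta$ for some $i$. If $y=t_i$, all their values are at least $\eta$.

### 2.2. The construction

**Theorem 2.2.** *Let $D=\{0\}$, $k\ge2$, and $m\ge4k$. Let $L\ge1$ be an integer, and suppose that $\varepsilon\le10^{-L}/(100km^3)$. Then*

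$$Q^*(m,\varepsilon)\ \ge\ \frac L6\left\lfloor\frac m{4k}\right\rfloor^{k-1}.$$

*The bound holds even for games with $n\le3+(L+1)m^{k-2}$.*

The idea is as follows. Grid actions confine a separating direction to $N^{k-2}$ parallel lines. Along each line, actions from two families take turns having nonpositive value, and the first family hands over to the second at $N$ places. The grid is slightly nonuniform. This puts the handover points of each action in convex position, so that they can be moved independently.

At each handover point we hide a one-dimensional search problem, using nested intervals as in the classical lower bounds of Nemirovski and Yudin (1983). The use of one continuous problem per discrete location also appears in Basu et al. (2023), in the context of mixed-integer optimization.

**Proof.** Let

$$r=k-2,\quad N=2\lfloor m/(4k)\rfloor,\quad K=12kN^2,\quad \rho_\ell=5^{-\ell-2},\quad \eta=\rho_L/k,$$

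and write $[N]=\{1,\dots,N\}$ and $x=(u,y)\in\mathbb R\times\mathbb R^r$.

*Step 1: The grid.* For $i\in[N]$, define

$$t_i=Ki+2i^2,\qquad \lambda_i(t)=i^2+\frac{2i}K(t-t_i).$$

The slopes of the $\lambda_i$ lie in $(0,1)$ and increase with $i$. For $i'\ne i$, we have

$$\lambda_i(t_i)-\lambda_{i'}(t_i)=(i-i')^2-(i-i')\frac{4i'(i+i')}K\ \ge\ \frac12,\tag{1}$$

because $4i'(i+i')/K\le1/3$. It follows that $\lambda_i(t)\le\lambda_{i+1}(t)-1/2$ when $t\ge t_{i+1}$, and that $\lambda_i(t)\le\lambda_{i-1}(t)-1/2$ when $t\le t_{i-1}$. Consequently,

$$\text{for each }t\in\mathbb R,\text{ at most two indices }i\text{ satisfy }\lambda_i(t)>\max_{i'}\lambda_{i'}(t)-\tfrac12.\tag{2}$$

For $z\in[N]^r$, let $y^z=(t_{z_1},\dots,t_{z_r})$ and $\Lambda_z(y)=\sum_p\lambda_{z_p}(y_p)$. By (1),

$$\Lambda_z(y^z)=\|z\|^2\le K/12,\qquad \Lambda_{z'}(y^z)\le\|z\|^2-\tfrac12\quad(z'\ne z).\tag{3}$$

For $j\in[N]$ and integers $s$ with $k-1\le s\le(k-1)N$, define

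$$\varphi_{j,z}(x)=u-Kj+\Lambda_z(y),\qquad \psi_{s,z}(x)=Ks-u-\sum_py_p+\Lambda_z(y).$$

A *site* is a pair $\sigma=(j,z)\in[N]^{k-1}$. We associate with it the number $s=j+\sum_pz_p$ and the functions $\varphi_\sigma=\varphi_{j,z}$ and $\psi_\sigma=\psi_{s,z}$. Since $\sum_py^z_p=K\sum_pz_p+2\|z\|^2$, we have

$$\varphi_\sigma(u,y^z)=u-Kj+\|z\|^2=-\psi_\sigma(u,y^z).\tag{4}$$

*Step 2: The games.* Each site receives independent uniform signs $\xi_{\sigma,1},\dots,\xi_{\sigma,L}\in\{-1,1\}$. Let

$$c_{\sigma,0}=0,\qquad c_{\sigma,\ell}=c_{\sigma,\ell-1}+4\xi_{\sigma,\ell}\rho_\ell,\qquad I_{\sigma,\ell}=[c_{\sigma,\ell}-\rho_\ell,\ c_{\sigma,\ell}+\rho_\ell].$$

For each site, these intervals are nested. The game $M^0$ has the following actions.

(a) The grid actions for $y_1,\dots,y_r$, and the two actions $\{u-K/2\}$ and $\{K(N+1/4)-u\}$.

(b) For each $j$, an action $A_j$. Its pieces of level $0$ are $0$, $K(j-2/3)-u$, and $\varphi_{j,z}-\rho_0$ for all $z\in[N]^r$. For each site $\sigma=(j,z)$ and each $\ell=1,\dots,L$, it has the level-$\ell$ piece
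$$2^{-\ell}(\varphi_\sigma-c_{\sigma,\ell}-\rho_\ell).$$

(c) For each $s$, an action $B_s$. Its pieces of level $0$ are $0$, $u+\sum_py_p-K(s+2/3)$, and $\psi_{s,z}-\rho_0$ for all $z\in[N]^r$. For each site $\sigma$ associated with $s$ and each $\ell=1,\dots,L$, it has the level-$\ell$ piece
$$2^{-\ell}(\psi_\sigma+c_{\sigma,\ell}-\rho_\ell).$$

For a site $\sigma=(j,z)$, the game $M^\sigma$ is obtained from $M^0$ by adding two pieces of level $L+1$:

$$2^{-L-1}(\varphi_\sigma-c_{\sigma,L}+\rho_L)\ \text{ to }A_j,\qquad 2^{-L-1}(\psi_\sigma+c_{\sigma,L}+\rho_L)\ \text{ to }B_s.$$

Pieces are listed by increasing level, in a fixed order within each level. There are $2(k-1)N+2\le m$ actions, and we repeat one of those in (a) to obtain exactly $m$. No action has more than $3+(L+1)N^r$ pieces.

*Step 3: In $M^0$, the set $\{0\}$ is approachable.* Suppose that $h_a(d)>0$ for all $a$. Adding the inequalities for the last two actions in (a) shows that the first coordinate of $d$ is positive. We may therefore take $d=(1,x)$.

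The grid actions provide some $z$ with $|y_p-t_{z_p}|<\eta$ for all $p$. The bounds on $u$ give $K/2<u+\|z\|^2<K(N+1/2)$. Hence there is a $j\in[N]$ for which $\tau=u-Kj+\|z\|^2$ satisfies $|\tau|\le K/2$. Let $\sigma=(j,z)$. Replacing $y$ by $y^z$ changes each of the functions $\varphi$ and $\psi$ by at most $r\eta\le\rho_L$.

Suppose first that $\tau\le c_{\sigma,L}$. By (4), $\varphi_\sigma(x)\le c_{\sigma,L}+\rho_L$. Since the intervals are nested, all pieces built from $\varphi_\sigma$ are nonpositive. For $z'\ne z$, (3) gives $\varphi_{j,z'}(x)\le\rho_0-1/2<-\rho_0$, so the pieces built from $\varphi_{j,z'}$ are negative. Finally,

$$K(j-2/3)-u=-\tau+\|z\|^2-2K/3<0.$$

Thus $A_j$ has value zero, a contradiction.

Suppose next that $\tau\ge c_{\sigma,L}$. Then $\psi_\sigma(x)\le-c_{\sigma,L}+\rho_L$, and the same argument applies to the pieces of $B_s$ built from the functions $\psi$. Its remaining nonzero piece is at most $\tau+\|z\|^2+r\eta-2K/3<0$. This is again a contradiction.

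*Step 4: In $M^\sigma$, we have $\mu>\varepsilon$.* Let $\sigma=(j,z)$, and consider

$$x^*=(Kj-\|z\|^2+c_{\sigma,L},\ y^z).$$

At this point, both added pieces equal $2^{-L-1}\rho_L$, and the grid actions have value at least $\eta$. We also have $|u-Kj|\le K/6$ and $|u+\sum_py_p-Ks|\le K/6$. It follows that the last two actions in (a), the actions $A_{j'}$ with $j'>j$, and the actions $B_{s'}$ with $s'<s$ all have value at least $K/12$. For $j'<j$ and $s'>s$, the pieces $\varphi_{j',z}-\rho_0$ and $\psi_{s',z}-\rho_0$ are at least $K-2\rho_0$. Thus every action has value at least $10^{-L}/(50k)$ at $x^*$.

We now normalize. Let $R=kKN\le3m^3/(2k)$. Every piece has $|\gamma_0|\le R$ and $\|\gamma\|_\infty\le1$, and we have $\|x^*\|\le R$. In all of the games, we use the rewards $(\gamma_0/R,\gamma)/\sqrt k$, which lie in the unit ball. The direction $(R,x^*)$ then shows that, in $M^\sigma$,

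$$\mu\ \ge\ \frac{10^{-L}}{50k\sqrt{2k}\,R}\ >\ \frac{10^{-L}}{100km^3}\ \ge\ \varepsilon.$$

*Step 5: What one query reveals.* We return to the unnormalized coordinates, and describe the argument for $A_j$. For $B_s$, replace $\varphi$ by $\psi$, and $c_{\sigma,\ell}$ and $I_{\sigma,\ell}$ by their negatives.

Every piece of site $\sigma$ of level greater than $\ell$ has the form

$$w(\varphi_\sigma-\beta),\qquad 0<w\le2^{-\ell-1},\quad\beta\in I_{\sigma,\ell}.\tag{5}$$

Suppose that the first coordinate of the queried direction is nonpositive. Since $\beta\le\rho_0$, the piece (5) does no better in that direction than the better of $0$ and $\varphi_\sigma-\rho_0$. The answer is then a piece of level $0$, and it is the same in all of our games.

Consider now a direction $(1,x)$. We claim that

$$\text{if }|\varphi_\sigma(x)-c_{\sigma,\ell}|>3\rho_\ell,\text{ no piece of }\sigma\text{ of level greater than }\ell\text{ is returned.}\tag{6}$$

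Indeed, if $\varphi_\sigma(x)<c_{\sigma,\ell}-3\rho_\ell$, then (5) is negative. If $\varphi_\sigma(x)>c_{\sigma,\ell}+3\rho_\ell$, then (5) is at most

$$2^{-\ell-1}(\varphi_\sigma(x)-c_{\sigma,\ell}+\rho_\ell)\le2^{-\ell}(\varphi_\sigma(x)-c_{\sigma,\ell}-\rho_\ell),$$

and the right-hand side is the piece of level $\ell$.

Let $\varphi_j^*=\max_z\varphi_{j,z}(x)$. If $\varphi_j^*>3\rho_0$, every piece of $A_j$ of positive level is at most $(\varphi^*_j+\rho_0)/2\le\varphi^*_j-\rho_0$, so none of them is returned. Together with (6), this shows that a piece of positive level of $\sigma=(j,z)$ can be returned only if

$$-3\rho_0\le\varphi_\sigma(x)\le\varphi_j^*\le3\rho_0.\tag{7}$$

When (7) holds, we say that the query *touches* $\sigma$. This condition does not depend on the signs. The numbers $\varphi_j^*$ are spaced $K$ apart, so (7) can hold for at most one $j$. Since $6\rho_0<1/2$, property (2) leaves at most $2^r$ choices of $z$. Counting both families of actions, a full query makes at most $2^{k-1}$ touches.

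*Step 6: Counting the queries.* Run the algorithm on $M^0$, and disclose signs as follows. Suppose that $\sigma$ is touched and that its first $e$ signs have been disclosed. As long as $e<L$ and $|\varphi_\sigma(x)-c_{\sigma,e}|\le3\rho_e$, disclose the next sign and increase $e$. Touches through $B_s$ are treated symmetrically.

By Step 5, the answer to each query is determined by the disclosed signs. Conditionally on the history, the other signs therefore remain independent and uniform. The two possible values of $c_{\sigma,e+1}$ are $8\rho_{e+1}$ apart, so each disclosure ends the loop with conditional probability at least $1/2$. Each touch thus discloses at most two signs in expectation. If $T$ is the number of full queries, the expected total number of disclosures is at most $2^k\,\mathbf E[T]$.

Fix a site $\sigma$, and run the algorithm on $M^\sigma$ with the same signs and the same internal randomness. By Step 5, the two runs coincide unless the run on $M^0$ discloses all $L$ signs of $\sigma$. By Steps 3 and 4, the two games require different outputs. The runs must therefore differ with probability at least $1/3$. Summing over the sites, we obtain

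$$LN^{k-1}/3\le2^k\,\mathbf E[T].$$

Hence, for some choice of the signs, the expected number of full queries is at least $(L/6)(N/2)^{k-1}$. $\square$

With $m=8k$ and $L=1$, the theorem gives a lower bound of $2^k/12$ queries at an accuracy of order $k^{-4}$. This is an unconditional counterpart, in the query model, of the NP-hardness result of Mannor and Tsitsiklis. For fixed $k$, we have the following.

**Corollary 2.1.** *Fix $k\ge2$ and a polyhedron $D$ with an extreme point at the origin. For all sufficiently large $m$ and all $\varepsilon\le m^{-4}$, we have $Q^*(m,\varepsilon)=\Omega(m^{k-1}\log(1/\varepsilon))$.*

**Proof.** For $D=\{0\}$, the largest admissible $L$ in Theorem 2.2 is at least $\frac14\log_{10}(1/\varepsilon)-O(1)$.

For general $D$, the cone $\{d: h_D(d)=0\}$ has nonempty interior. Some invertible matrix $V$ therefore maps $\Gamma=\{(d_0,x):\|x\|\le kd_0\}$ into it. Multiply all rewards by $(V^{-1})^\top$, and by a positive constant that returns them to the unit ball. In $M^0$, the origin remains approachable, and hence so is $D$. The direction $d$ found in Step 4 lies in $\Gamma$, so $Vd$ gives the same lower bound on $\mu$ for the target $D$, up to a constant factor. Queries to the two versions of a game correspond under $V$. Decreasing $L$ by a constant completes the proof. $\square$

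## 3. A matching algorithm

Throughout this section, $k\ge2$ and the polyhedron $D$ are fixed, $q=k-1$, and $\varepsilon\le1/2$. We reduce S-APPROACH to a covering problem (Section 3.1), and prove a bound on points in convex position (Section 3.2). We then give the algorithm (Section 3.3) and apply it to exact approachability (Section 3.4).

### 3.1. A covering problem

Let $X=\{x\in\mathbb R^q:x\ge0,\ \sum_ix_i\le1\}$. Let $g_1,\dots,g_m$ be functions on $X$, each a maximum of affine functions whose gradients have norm at most one. A query $(a,x)$ returns one of the affine functions that attain $g_a(x)$. Let $E_a=\{x\in X:g_a(x)\le0\}$.

COVER($\varepsilon$). Return a true statement from among "the sets $E_a$ do not cover $X$" and "$\min_ag_a(x)\le\varepsilon$ for all $x\in X$."

The set on which $h_D$ is finite is a finite union of simplicial cones, on each of which $h_D$ is linear. For each nonzero cone, let $x\mapsto d(x)$ be an affine map of $X$ onto the convex hull of its generators. Then $\|d(x)\|$ is bounded below by a positive constant. After division by a constant, the functions $h_a(d(x))-h_D(d(x))$ have the form required of $g_a$, and one query to the game answers one query to $g_a$. By Theorem 2.1, S-APPROACH($\varepsilon$) reduces to $O(1)$ instances of COVER($c\varepsilon$), for some constant $c>0$.

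For an instance of COVER($\varepsilon$), let

$$\delta=\varepsilon/7,\qquad C_a=\{x\in X:g_a(x)\le\delta\}.$$

For a nonempty face $F$ of $X$ (possibly $X$ itself) and $S\subseteq\mathcal A$, write

$$E(F,S)=F\cap\bigcap_{a\in S}E_a,\qquad C(F,S)=F\cap\bigcap_{a\in S}C_a.$$

We will use the center of gravity method (see Bubeck, 2015, Theorem 2.1). On a convex body of fixed dimension, it minimizes a convex function whose values span an interval of length $B$, to accuracy $\alpha$, with $O(\log(2+B/\alpha))$ evaluations of the function and a subgradient.

**Lemma 3.1.** *Let $F$ be a face of $X$, let $|S|\le q$, and let $\|o\|\le2$. With $O(\log(1/\varepsilon))$ queries, one can either establish that $E(F,S)$ is empty, or establish that $C(F,S)$ is nonempty and find a point of $F$ within distance $\delta$ of the projection of $o$ on $C(F,S)$.*

**Proof.** If $S$ is empty, no queries are needed. Otherwise, minimize $G=\max_{a\in S}g_a$ over $F$ to accuracy $\delta/2$, obtaining a point $x_0$. If $G(x_0)>\delta/2$, then $E(F,S)$ is empty. If not, let $z$ be the required projection, and let

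$$\Phi(x)=\|x-o\|^2+\frac{18}\delta\max\{0,G(x)-\delta\}.$$

Suppose that $x\in F$ and $G(x)=\delta+e$ with $e>0$. For $t=e/(e+\delta/2)$, the point $x'=(1-t)x+tx_0$ lies in $C(F,S)$, and

$$\|x'-o\|^2\le\|x-o\|^2+9t\le\Phi(x).$$

Hence $z$ minimizes $\Phi$ over $F$. By strong convexity, $\Phi(x)-\Phi(z)\ge\|x-z\|^2$ on $F$. The values of $\Phi$ are $O(1/\delta)$, and it suffices to minimize it to accuracy $\delta^2$. $\square$

The next lemma is a standard argument of nerve type. It shows that one point from each intersection is enough to certify a covering.

**Lemma 3.2.** *Suppose that the sets $E_a$ cover $X$. Let $P_1,\dots,P_m$ be convex sets such that, whenever $E(F,S)\ne\emptyset$, there is a point $w(F,S)\in F\cap\bigcap_{a\in S}P_a$. Then the sets $P_a$ cover $X$.*

**Proof.** Triangulate $X$, and label each vertex $v$ with an action $a(v)$ such that $v\in E_{a(v)}$. For a simplex $\Delta$ of the triangulation, let $S_\Delta$ be its set of labels, and let $F_\Delta$ be the smallest face of $X$ containing it. By compactness, if the triangulation is fine enough, every set $E(F_\Delta,S_\Delta)$ is nonempty.

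Map the barycenter of each $\Delta$ to $w(F_\Delta,S_\Delta)$, and extend this map affinely over the barycentric subdivision. A simplex of the subdivision corresponds to a chain $\Delta_0\subset\dots\subset\Delta_i$. Its image lies in $F_{\Delta_i}$, and also in $P_{a(v)}$ for any vertex $v$ of $\Delta_0$. We have thus obtained a continuous map from $X$ into $X\cap\bigcup_aP_a$ that sends each face into itself. By a standard consequence of Brouwer's theorem, its image is all of $X$. $\square$

### 3.2. Points in convex position

We will take $w(F,S)$ to be the point of minimum norm in $C(F,S)$. There are $O(m^q)$ such points, and testing each of them against each action would cost $O(m^{q+1})$ queries. The following lemma is what saves a factor of $m$. A finite set is in *convex position* if none of its points lies in the convex hull of the others.

**Lemma 3.3.** *Let $K_1,\dots,K_p$ be compact convex subsets of $\mathbb R^q$. For $T\subseteq\{1,\dots,p\}$, let $K_T=\bigcap_{i\in T}K_i$, with $K_\emptyset=\mathbb R^q$. When $K_T\neq\emptyset$, let $z_T$ be its point of minimum norm, and let $Z$ be the set of all these points.*

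(a) *Each $z_T$ equals $z_{T'}$ for some $T'\subseteq T$ with $|T'|\le q$.*

(b) *A subset of $Z$ in convex position has at most $3\sum_{j=0}^{q-1}\binom pj$ points.*

**Proof.** Replacing each $K_i$ by the convex hull of $Z\cap K_i$ changes none of the points $z_T$. We may therefore assume that the sets are polytopes, so that the normal cone of an intersection is the sum of the normal cones.

Let $y=z_T$. By optimality, $-y=\sum_{i\in T}\nu_i$, where $\nu_i$ is in the outer normal cone of $K_i$ at $y$. By Carathéodory's theorem for cones, after rescaling the $\nu_i$ we have

$$-y=\sum_{i\in T'}\nu_i,$$

where $T'\subseteq T$ and the vectors $\nu_i$, $i\in T'$, are linearly independent. Then $y=z_{T'}$, which proves (a).

Let $Y\subseteq Z$ be in convex position, and let $P$ be its convex hull. Fix $w\ne0$ such that the numbers $w^\top y$, $y\in Y$, are distinct. We claim that for each $y\in Y$ there is a set $U$ with $|U|\le q-1$ such that $y$ minimizes $\|x\|$, maximizes $w^\top x$, or minimizes $w^\top x$ over $P\cap K_U$. Each $U$ accounts for at most three points of $Y$, so this will prove (b).

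Take $T'$ and the $\nu_i$ as above. If $|T'|<q$, let $U=T'$. Otherwise, the $\nu_i$ form a basis. Since $y$ is a vertex of $P$, the normal cone of $P$ at $y$ has nonempty interior. It therefore contains a vector $c=\sum_{i\in T'}\gamma_i\nu_i$ with every $\gamma_i\neq0$.

Suppose that the largest coefficient, $\gamma_j$, is positive. Then

$$-y=\frac c{\gamma_j}+\sum_{i\ne j}\Big(1-\frac{\gamma_i}{\gamma_j}\Big)\nu_i,$$

and all coefficients on the right are nonnegative. Hence $y$ minimizes $\|x\|$ over $P\cap K_{T'\setminus\{j\}}$.

Suppose instead that all $\gamma_i$ are negative. One of the vectors $\pm w$ has an expansion $w'=\sum_i\omega_i\nu_i$ with some $\omega_i<0$. Let $t=\max_i\omega_i/\gamma_i>0$, attained at $j$. Then

$$w'=tc+\sum_{i\ne j}(\omega_i-t\gamma_i)\nu_i,$$

again with nonnegative coefficients. Hence $y$ maximizes $w'^\top x$ over $P\cap K_{T'\setminus\{j\}}$. $\square$

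We apply the lemma to the sets $C_a$ together with the $q+1$ facets of $X$, and denote the bound in part (b) by $H$. Thus $H=O(m^{q-1})$.

### 3.3. The algorithm

Step (b) below uses the method of Kane et al. (2017), in which a random sample is queried and other answers are inferred from it. Har-Peled et al. (2021) related the cost of classifying points against a convex body to the size of their largest subset in convex position. Lemma 3.3 bounds that size for the points that arise here.

**Algorithm: SAMPLEandCOVER($\varepsilon$)**

**Input:** Query access to $g_1,\dots,g_m$, and the accuracy $\varepsilon$.

**Steps:**

(a) For every face $F$ and every $S$ with $|S|\le q$, apply Lemma 3.1 with $o=0$. Each point $\tilde z$ returned is a *candidate*. We write $z$ for the exact minimum-norm point that it approximates.

(b) For each action $a$, declare all candidates unresolved, and repeat the following until none is left.

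- (b-i) Draw $4H$ unresolved candidates independently and uniformly, and query $g_a$ at each. Call a drawn candidate *low* if $g_a(\tilde z)\le4\delta$, and *high* otherwise.
- (b-ii) Resolve, by accepting it, each unresolved candidate within distance $2\delta$ of the convex hull of the low candidates just drawn.
- (b-iii) Resolve, by rejecting it, each remaining candidate at which one of the affine functions just returned exceeds $2\delta$.

(c) Let $P_a$ be the set of points of $X$ within distance $\delta$ of the convex hull of the candidates accepted for $a$. If the sets $P_a$ cover $X$, declare that $\min_ag_a\le\varepsilon$ on $X$. Otherwise, declare that the sets $E_a$ do not cover $X$.

**Theorem 3.1.** *The algorithm never errs, and its expected number of queries is $O(m^q\log(m/\varepsilon))$. Hence, for fixed $k\ge2$, any fixed polyhedron $D$, and $\varepsilon\le1/2$,*

$$Q(m,\varepsilon)=O\big(m^{k-1}\log(m/\varepsilon)\big).$$

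**Proof.** We first prove correctness. Since $g_a$ is convex and 1-Lipschitz, every candidate accepted for $a$ has $g_a(\tilde z)\le6\delta$. Therefore $g_a\le7\delta=\varepsilon$ on $P_a$, and the first declaration is true whenever it is made.

For the second declaration, suppose that the sets $E_a$ cover $X$. We must show that the sets $P_a$ do too. Let $E(F,S)\ne\emptyset$, and let $z$ be the point of minimum norm in $C(F,S)$. By Lemma 3.3(a), $z$ is also the point of minimum norm in $C(F,S')$ for some $S'\subseteq S$ with $|S'|\le q$. Since $E(F,S')\ne\emptyset$, Step (a) produces a candidate $\tilde z$ within distance $\delta$ of $z$.

If this candidate were rejected for some $a\in S$, we would have $g_a(\tilde z)>2\delta$, and hence $g_a(z)>\delta$. This is impossible, because $z\in C_a$. The candidate is therefore accepted, and $z\in P_a$, for every $a\in S$. Lemma 3.2 now applies with $w(F,S)=z$.

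We next count the queries. Step (a) uses $O(m^q\log(1/\varepsilon))$, and Step (c) uses none. For Step (b), fix $a$ and consider any finite sequence of candidates. Call a term *essential* if the answers at the other terms would not resolve it. We claim that at most $2H$ terms are essential.

Consider the essential terms that are low. If the exact point of one of them were in the convex hull of the exact points of the others, its approximation would be within distance $2\delta$ of the convex hull of their approximations. It would then be accepted. These exact points are therefore distinct and in convex position, and there are at most $H$ of them.

Consider the essential terms that are high. Let $f_i$ be the affine function returned at such a term $\tilde z_i$. Then $f_i(z_i)>3\delta$. For any other essential term $j$, we have $f_i(\tilde z_j)\le2\delta$, and hence $f_i(z_j)\le3\delta$. These exact points are again distinct and in convex position. This proves the claim.

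Now draw $4H+1$ unresolved candidates independently and uniformly. By symmetry, the last one is essential with probability at most $2H/(4H+1)<1/2$. Each round of Step (b) therefore at least halves the number of unresolved candidates in expectation. There are initially $O(m^q)$ of them, so the expected number of rounds is $O(\log(2m))$. Summing over the actions, Step (b) uses $O(mH\log(2m))=O(m^q\log(2m))$ queries in expectation. $\square$

Combining this theorem with Corollary 2.1 gives our main result.

**Corollary 3.1.** *Fix $k\ge2$ and a polyhedron $D$ with an extreme point at the origin. For all sufficiently large $m$ and all $\varepsilon\le m^{-4}$, both $Q(m,\varepsilon)$ and $Q^*(m,\varepsilon)$ are $\Theta(m^{k-1}\log(1/\varepsilon))$.*

We add two remarks. (i) The algorithm depends on $n$ only through the answers to its queries. For an explicit matrix, each answer takes one pass over a row. (ii) When it declares $D^\varepsilon$ approachable, the sets $P_a$ supply, for every $d$, an action with $h_a(d)\le h_D(d)+\varepsilon\|d\|$. This is what Blackwell's strategy requires, so $P_1$ can then approach $D^\varepsilon$ with no further queries.

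### 3.4. Exact approachability

The same bounds apply to the exact problem studied by Mannor and Tsitsiklis, with the size of the entries taking the place of the accuracy.

**Corollary 3.2.** *Fix $k\ge2$, and consider games whose rewards have integer coordinates of absolute value at most $W$. For all sufficiently large $m$ and all $W\ge m^6$, deciding with probability at least $2/3$ whether $\{0\}$ is approachable takes $\Theta(m^{k-1}\log W)$ expected queries in the worst case. The same holds for full queries.*

**Proof.** For the lower bound, multiply the unnormalized rewards in the proof of Theorem 2.2 by $50K\cdot10^L$. Their coordinates become integers of absolute value at most $50KR\cdot10^L\le60m^510^L$. We can therefore take $L=\lfloor\log_{10}(W/(60m^5))\rfloor=\Omega(\log W)$.

For the upper bound, suppose that $\{0\}$ is excludable. Then $P_2$ has one response to each action such that the convex hull of the resulting rewards misses the origin. The distance from the origin to this hull is a lower bound on $\mu$. It equals the distance to the affine hull of some linearly independent rewards $v_0,\dots,v_j$, with $j\le k-1$.

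This distance is the volume of the parallelepiped spanned by $v_0,\dots,v_j$, divided by that of the one spanned by $v_1-v_0,\dots,v_j-v_0$. The first volume is at least $1$, by integrality, and the second is at most $(2\sqrt kW)^{k-1}$. After dividing the rewards by $\sqrt kW$, we therefore have either $\mu=0$ or $\mu>(2\sqrt kW)^{-k}$. Apply Theorem 3.1 with $\varepsilon=(2\sqrt kW)^{-k}$. $\square$

## 4. The case of low accuracy

Some restriction on $\varepsilon$ is needed in Corollary 3.1. When $k\ge3$ and $\varepsilon$ is much larger than $m^{-2}$, it is cheaper to approximate each set $C_a$ separately. We show that this is nearly optimal for large $m$. This section concerns ordinary queries only.

**Theorem 4.1.** *Fix $k\ge3$ and a polyhedron $D$ with an extreme point at the origin, and let $\varepsilon$ be sufficiently small.*

(a) *For every $m$, we have $Q(m,\varepsilon)=O(m\,\varepsilon^{-(k-2)/2}\log(1/\varepsilon))$.*

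(b) *There is a constant $C$ such that $Q(m,\varepsilon)=\Omega(m\,\varepsilon^{-(k-2)/2})$ whenever $m\ge C\varepsilon^{-\max\{2,\,k-2\}/4}$.*

**Proof.** (a) We use the notation of Section 3.1 and the approximation of Bronshteyn and Ivanov (1975). Let $\mathcal N$ be a $\sqrt\delta$-covering of the sphere of radius $2$ in $\mathbb R^q$, consisting of $O(\delta^{-(q-1)/2})$ points of that sphere. For each $a$ and each $o\in\mathcal N$, apply Lemma 3.1 with $F=X$ and $S=\{a\}$. If $E_a$ is found to be empty, let $P_a=\emptyset$. Otherwise, let $P_a$ consist of the points of $X$ within distance $2\delta$ of the convex hull of the points returned. Then $g_a\le4\delta\le\varepsilon$ on $P_a$.

In the second case, we claim that $C_a\subseteq P_a$. Let $e$ be a unit vector, and let $x$ maximize $e^\top x$ over $C_a$. For some $t\ge1$, the point $x+te$ lies on the sphere. Choose $o\in\mathcal N$ within distance $\sqrt\delta$ of it, and let $x'$ be the projection of $o$ on $C_a$. The inequality $(o-x')^\top(x-x')\le0$ gives

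$$t\,e^\top(x-x')\le\sqrt\delta\,\|x-x'\|-\|x-x'\|^2\le\delta/4.$$

Thus $C_a$ lies within distance $\delta/4$ of the convex hull of the exact projections, which proves the claim. In both cases $E_a\subseteq P_a$, so checking whether the sets $P_a$ cover $X$ solves COVER($\varepsilon$).

(b) We first take $D=\{0\}$. For a large integer $N$, let

$$t_i=\sqrt{1+i/N}\quad(i\in[N]),\qquad\kappa=\frac1{36N^2},\qquad\eta=\frac\kappa{2q},\qquad\theta=\frac1{6qN}.$$

The points of the grid $\{t_1,\dots,t_N\}^q$ are at least $1/(3N)$ apart. Their squared norms are multiples of $1/N$, and take at most $qN$ values. Some sphere about the origin, of radius $R\in[1,\sqrt{2q}]$, therefore contains at least $N^{q-1}/q$ grid points. Let $Y$ be the set of grid points on it. Grid points outside this sphere have norm at least $R+3\theta$.

The game $M^0$ has three kinds of actions.

- The grid actions for all $q$ coordinates.
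- The actions $\{R+\theta-e^\top x\}$, where $e$ ranges over a set of unit vectors such that $\max_ee^\top x\ge\|x\|-\theta$ whenever $\|x\|\le2q$. A covering of the unit sphere of size $O(N^{(q-1)/2})$ suffices.
- The remaining $p$ actions, called *testers*. Let $Y'\supseteq Y$ be a finite subset of the sphere of radius $R$ that is a $(1/N)$-covering of it. Each tester has the public pieces $0$ and $y^\top x-R^2-\kappa$ for $y\in Y'$, followed by the hidden pieces $y^\top x-R^2+\kappa$ for $y\in Y$. However, for each $y\in Y$, one tester $a(y)$ lacks the hidden piece of $y$. The testers $a(y)$ are chosen independently and uniformly.

The game $M^y$ is obtained by restoring the missing piece of $y$.

In $M^0$, the origin is approachable. Indeed, the grid actions force a separating direction to be a positive multiple of some $(1,x)$, with $x$ within distance $\sqrt q\,\eta$ of a grid point $\bar x$. If $\|\bar x\|>R$, an action of the second kind has nonpositive value. If $\|\bar x\|\le R$, all public pieces are nonpositive, because $R\sqrt q\,\eta\le\kappa$. So are the hidden pieces with $y\ne\bar x$, because

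$$y^\top\bar x\le R^2-\|y-\bar x\|^2/2\le R^2-2\kappa.$$

Hence the tester $a(\bar x)$, or any tester if $\bar x\notin Y$, has value zero.

In $M^y$, every action has value at least $\eta$ at $x=y$. The rewards have norm $O(1)$, so $\mu=\Omega(N^{-2})$ after normalization. We can thus take $N=\Theta(\varepsilon^{-1/2})$ with $\mu>\varepsilon$. The assumption on $m$ then gives $p\ge m/2$.

Consider a query to a tester $a$. If the first coordinate of the direction is nonpositive, a public piece is returned. For a direction $(1,x)$, the hidden piece of $y$ is returned only if it exceeds all public pieces. Comparison with $0$ gives $\|x\|\ge1/2$. Let $y^*=Rx/\|x\|$, and compare with the public piece of a point of $Y'$ within distance $1/N$ of $y^*$. This gives

$$\|y-y^*\|^2\le N^{-2}+4\kappa R/\|x\|=O(N^{-2}).$$

Only $O(1)$ points of $Y$ satisfy this condition, and they are determined by $x$. Each query can therefore be simulated by $O(1)$ tests of the form "does tester $a$ lack the hidden piece of $y$?"

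Fix $y$. The runs on $M^0$ and $M^y$ coincide unless the pair $(a(y),y)$ is tested, so this must happen with probability at least $1/3$. Condition on the internal randomness and on all $a(y')$ with $y'\ne y$. Until the first success, the tests concerning $y$ follow a fixed sequence. The probability of success within the first $p/6$ of them is therefore at most $1/6$. Hence, with probability at least $1/6$, more than $p/6$ tests concern $y$. Summing over $y$, the expected number of queries is $\Omega(p|Y|)=\Omega(m\,\varepsilon^{-(k-2)/2})$.

Finally, the directions $(1,y)$ lie in the cone $\Gamma$ used in the proof of Corollary 2.1. The same change of coordinates extends the bound to the given $D$. $\square$

**Corollary 4.1.** *Let $k\in\{3,4\}$, and fix a polyhedron $D$ with an extreme point at the origin. For all sufficiently large $m$ and all sufficiently small $\varepsilon$, the quantity $Q(m,\varepsilon)$ is within a factor $O(\log(1/\varepsilon))$ of*

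$$m\cdot\min\{m,\varepsilon^{-1/2}\}^{k-2}.$$

**Proof.** The upper bound follows from Theorem 3.1 when $m\le\varepsilon^{-1/2}$, and from Theorem 4.1(a) otherwise. For the lower bound, note that $Q$ is nonincreasing in $\varepsilon$, and apply Theorem 4.1(b) with accuracy $\max\{\varepsilon,(C/m)^2\}$. $\square$

For $k\ge5$, the same upper bound holds. We do not know whether it is tight, up to logarithms, when $m$ lies between $\varepsilon^{-1/3}$ and $\varepsilon^{-(k-2)/4}$.
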